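# An interchange proof of the optimal growth policy for the Ising decision process on rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Jongh, Boucherie and van Lieshout determined all optimal stationary deterministic policies of an auxiliary Markov decision process in which a controller grows a rectangle of plus spins on an $N\times N$ torus under zero-temperature Ising dynamics. We give a short, self-contained proof of their theorem for every $N\ge 6$ and every discount factor in $(0,1)$, including the critical value $15/17$. Away from the boundary of the state space the actions commute, and one interchange inequality carries optimality from state to state. The boundary requires only a few linear estimates. We also rederive the transition probabilities, find a small correction for the diagonal action when a side has length $N-2$, and prove the theorem for both the printed and the corrected values.

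**Keywords:** Bellman equations · Interchange argument · Ising model · Markov decision process

## 1 Introduction

Markov decision processes (MDPs) are the standard model for controlling a random system by repeated interventions [6]. De Jongh, Boucherie and van Lieshout [3] used them to ask how single spin flips can best drive the low-temperature Ising model to the all-plus configuration. They approximated this problem by an auxiliary MDP whose states are rectangles of plus spins. Their main result [3, Theorem 3.1] lists its optimal policies. With three exceptions, a rectangle that does not wrap around the torus should be grown diagonally. For a rectangle that does wrap around, the best action can change at the discount factor $15/17$.

Later work treats two initial droplets [4], where the same threshold appears for a pair of stripes, and Kawasaki dynamics [1]. We know of no proof of the original theorem other than the one in [3]. That proof evaluates two candidate policies and reduces their optimality to 22 families of inequalities and equalities. It checks these by inductions nested up to three deep, starting from closed forms for the values in 17 states. The closed forms are rational functions of the discount factor with numerators of degree up to ten.

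In this article we start from an optimal value function, so that every Bellman inequality may be used from the outset, and we determine which of them are equalities. One interchange inequality replaces the nested inductions. The remaining comparisons involve differences between neighbouring values. Measured in a suitable unit, these differences have bounds that do not depend on the discount factor, so no table of rational functions is needed.

Interchange arguments are classical in stochastic scheduling [2, 5], and the rearrangements in the induction steps of [3] can be read as instances of the commutation used here. From [3] we also take the ideas of inducting on the size of the rectangle, of enlarging the action sets of thin rectangles, and of discarding flips next to a corner by monotonicity. No result of [3] is assumed.

Section 2 recalls the optimality criterion, and Section 3 defines the auxiliary MDP and states the theorem. Section 4 contains the proof, and Section 5 comments on it. The transition probabilities are computed in the Supplementary Material.

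## 2 Markov decision processes

Consider an MDP with finitely many states and actions, transition matrices $P_a$, reward function $r$ and discount factor $\lambda\in(0,1)$. A stationary deterministic policy $\pi=d^\infty$ takes action $d(s)$ in state $s$. Its value is $v^\pi=\sum_{t\ge0}\lambda^tP_d^tr$. It is *optimal* if it maximizes this value in every state.

**Lemma 2.1.** *Suppose that $v$ solves the Bellman equations*
$$v(s)=r(s)+\lambda\max_a P_av(s). \tag{1}$$
*Then $d^\infty$ is optimal if and only if $d(s)$ attains the maximum in (1) for every $s$.*

*Proof.* We have $v-v^\pi=\sum_{t\ge0}\lambda^tP_d^t(v-r-\lambda P_dv)$. The function in parentheses is nonnegative. Hence $v\ge v^\pi$, with equality everywhere exactly when $d$ attains all the maxima. Such a $d$ exists. ∎

## 3 The auxiliary MDP and main result

### 3.1 Definition of the auxiliary MDP

Consider the Ising model on the $N\times N$ torus, with an external field of strength in $(0,1)$. A spin is *susceptible* if flipping it lowers the energy. A minus spin is susceptible when it has at least two plus neighbours, and a plus spin when it has at most one.

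The states of the auxiliary MDP are the all-minus configuration $\sigma^-$ and the pairs $(i,j)$ with $i,j\in\{2,\dots,N-2,N\}$. The pair $(i,j)$ represents a plus rectangle of width $i$ and height $j$ in a minus background. After each action, uniformly chosen susceptible spins are flipped, one at a time, until none is left. This is the zero-temperature Metropolis dynamics run to absorption, and its outcome is the next state. The reward is $1$ in $(N,N)$ and $0$ elsewhere.

The actions are as follows, each being available when a spin of the required kind exists.

- For $\ell=1,2$, action $a_{1\ell}$ flips a spin at distance $\ell$ from the rectangle, directly above or below a non-corner spin of a horizontal side. Action $a'_{1\ell}$ does the same above or below a corner.
- Actions $a_{2\ell}$ and $a'_{2\ell}$ are their counterparts for the vertical sides.
- Action $a_0$ flips a spin diagonally adjacent to a corner.
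- Action $\tilde a$ flips a corner, and action $0$ leaves the state unchanged.

A rectangle with a side of length $N$ has no corners. In $\sigma^-$ and $(N,N)$ only action $0$ is available. In [3] all other flips, none of which can enlarge the rectangle, are identified with action $0$.

### 3.2 Main result

Reflection in the diagonal exchanges $(i,j)$ with $(j,i)$ and $a_{1\ell}$ with $a_{2\ell}$, so we list only states with $i\ge j$.

**Theorem 3.1** ([3, Theorem 3.1]). *Let $N\ge6$, $\lambda\in(0,1)$ and $\lambda_c=15/17$. A stationary deterministic policy is optimal in the auxiliary MDP if and only if, in every state, it takes an action allowed by the following table or its reflection.*

| State | Allowed actions |
|---|---|
| $\sigma^-$ and $(N,N)$ | $0$ |
| $(N,N-2)$ and $(N,N-4)$ | $a_{11}$ |
| $(N,N-3)$ and $(N-2,N-3)$ | $a_{12}$ |
| $(N-3,N-3)$ | $a_{12}$ and $a_{22}$ |
| $(N,j)$ with $2\le j\le N-5$ | $a_{11}$ if $\lambda>\lambda_c$; $a_{12}$ if $\lambda<\lambda_c$; both if $\lambda=\lambda_c$ |
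| every other $(i,j)$ with $i\ge j$ | $a_0$ |

*Remark 1.* The bound $N\ge6$ is implicit in [3], where $N-4$ appears as a side length. For $N=5$ the actions prescribed in $(N-3,N-3)$ do not exist.

## 4 Analysis of the auxiliary MDP

### 4.1 Levels and transition probabilities

Define the *level* of a side length $i$ to be $N-1-i$ if $i\le N-2$, and $0$ if $i=N$. The lengths $N,N-2,N-3,\dots$ thus have levels $0,1,2,\dots$. Throughout this section a rectangle is denoted by the levels $(m,n)$ of its width and height, and the target is $(0,0)$.

**Lemma 4.1.** *Actions $a_{1\ell}$ and $a'_{1\ell}$ keep $m$ fixed and lower $n$ by $0,1,2$ with the following probabilities.*

| | $a_{1\ell}$ | $a'_{1\ell}$ |
|---|---|---|
| $\ell=1,\ n\ge2$ | $(1,2,0)/3$ | $(1,1,0)/2$ |
| $\ell=1,\ n=1$ | $(1,3,0)/4$ | $(1,2,0)/3$ |
| $\ell=2,\ n\ge3$ | $(15,7,5)/27$ | $(5,2,1)/8$ |
| $\ell=2,\ n=2$ | $(56,31,57)/144$ | $(12,5,10)/27$ |

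*Action $a_0$ leads to $(m,n)$, $(m,n-1)$, $(m-1,n)$, $(m-1,n-1)$ with probabilities*
$$\begin{cases}(4,1,1,3)/9,& m,n\ge2,\\ (30,\alpha,\beta,\gamma)/72,& m\ge2,\ n=1,\\ (28,\mu,\mu,44-2\mu)/72,& m=n=1,\end{cases}$$
*where the constants depend only on $N$ and satisfy*
$$\alpha+\beta+\gamma=42,\qquad \alpha,\mu\in[8,9],\qquad \beta\in[7,8],\qquad \gamma\in[25,26]. \tag{2}$$
*The other cases follow by reflection. Actions $\tilde a$ and $0$ never enlarge a side.*

The proof is given in the Supplementary Material.

*Remark 2.* The kernel printed in [3, Lemma 5.6] has this form, with $(\alpha,\beta,\gamma,\mu)=(9,8,25,9)$. The dynamics gives slightly different constants, for instance $\alpha=26/3$. We use only (2), so the proof covers both kernels.

### 4.2 An extended MDP

We first solve an MDP on all pairs $(m,n)$ of nonnegative integers. It has five actions, with the probabilities of Lemma 4.1:

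- the *vertical* actions $a_{1\ell}$, available whenever $n\ge\ell$;
- the *horizontal* actions $a_{2\ell}$, available whenever $m\ge\ell$;
- the action $a_0$, available whenever $m,n\ge1$.

Each action either leaves the state unchanged or lowers $m+n$. We can therefore define a positive symmetric function $u$ recursively by $u(0,0)=1/(1-\lambda)$ and
$$u(s)=\max_a\frac{\sum_{s'\ne s}P_a(s,s')u(s')}{\lambda^{-1}-P_a(s,s)},\qquad s\ne(0,0). \tag{3}$$
The *slack* $g_a=\lambda^{-1}u-P_au$ of each available action is then nonnegative. We call $a$ *tight* at $s$ if $g_a(s)=0$. Every $s\ne(0,0)$ has a tight action, and our task is to find them all. We abbreviate $P_{a_{11}}$ to $P_{11}$, $g_{a_0}$ to $g_0$, and so on.

Put
$$\varepsilon=\frac{3(1-\lambda)}{2\lambda},\qquad \rho=1+\varepsilon,\qquad W=88+96\varepsilon,$$
so that $\lambda^{-1}=1+2\varepsilon/3$, and write
$$x_m=u(m,0),\qquad y_m=u(m,1),\qquad z_m=u(m,2).$$
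By symmetry, $y_0=x_1$, $z_0=x_2$ and $z_1=y_2$. The inequalities $g_{11}\ge0$, $g_{12}\ge0$ and $g_0\ge0$ give, respectively,
$$\rho\,u(m,n)\ge u(m,n-1)\quad(n\ge2),\qquad (9+8\varepsilon)y_m\ge9x_m, \tag{4}$$
$$(12+18\varepsilon)u(m,n)\ge7u(m,n-1)+5u(m,n-2)\quad(n\ge3),\qquad Wz_m\ge31y_m+57x_m, \tag{5}$$
$$(42+48\varepsilon)y_m\ge\alpha x_m+\beta y_{m-1}+\gamma x_{m-1}\quad(m\ge2),\qquad Wy_1\ge4\mu x_1+(88-4\mu)x_0. \tag{6}$$
Each is an equality exactly when the corresponding action is tight.

**Lemma 4.2.** *For $n\ge1$ we have $u(m,n)<u(m,n-1)\le\rho\,u(m,n)$. The same holds in the first coordinate.*

*Proof.* The second inequality follows from (4). For the first, we use induction on $m+n$. Let $s=(m,n)$ and $s^-=(m,n-1)$, and let $a$ be tight at $s$. If $a$ is horizontal, it is available at $s^-$ with the same probabilities, and the claim follows from (3) and the induction hypothesis.

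Otherwise, $a$ leads to $s$ or $s^-$ with total probability $p>1/3$. Its other possible outcomes are among $(m,n-2)$, $(m-1,n-1)$ and $(m-1,n)$. The first two have value at most $\rho u(s^-)$, and by induction so does the third. If $u(s^-)\le u(s)$, then
$$P_au(s)\le(1+(1-p)\varepsilon)u(s)<\lambda^{-1}u(s),$$
which contradicts tightness. ∎

In particular, (2) implies
$$\alpha x_m+\beta y_{m-1}+\gamma x_{m-1}\ge9x_m+8y_{m-1}+25x_{m-1}. \tag{7}$$

We say that two actions *commute at $s$* if each is available, with the same law of displacement as at $s$, in every state that the other can reach from $s$. By Lemma 4.1, the following pairs commute at $(m,n)$ whenever both actions are available there:

- a vertical and a horizontal action;
- $a_{11}$ and $a_0$, if $n\ge3$;
- $a_{12}$ and either $a_0$ or $a_{11}$, if $n\ge4$.

**Lemma 4.3 (Interchange).** *If $a$ and $b$ commute at $s$ and $a$ is tight at $s$, then*
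$$\sum_{s'}P_b(s,s')\,g_a(s')\le\sum_{s'\ne s}P_a(s,s')\,g_b(s'). \tag{8}$$

*Proof.* The sum of two independent displacements does not depend on their order, so $P_aP_bu(s)=P_bP_au(s)$. Expanding both sides shows that
$$(\lambda^{-1}-P_b)g_a(s)=(\lambda^{-1}-P_a)g_b(s).$$
Now use $g_a(s)=0$ on the left and $(\lambda^{-1}-P_a(s,s))g_b(s)\ge0$ on the right. ∎

### 4.3 States near the boundary

We begin with the states closest to the target. Differences of values will be measured in the unit $\tau=(x_0-x_1)/W>0$.

**Lemma 4.4.** *The tight actions are exactly $a_{11}$ at $(0,1)$ and $(0,3)$; $a_0$ at $(1,1)$; $a_{12}$ at $(0,2)$ and $(1,2)$; and $a_{12},a_{22}$ at $(2,2)$. Moreover,*
$$g_0(1,2)<6\tau,\quad g_0(2,2)<14\tau,\quad g_{11}(0,2)>32\tau,\quad g_{12}(0,3)>3\tau,\quad g_{12}(1,3)>9\tau. \tag{9}$$

*Proof.* The only action at $(0,1)$ is $a_{11}$, so (4) gives $\varepsilon x_1=\tfrac98W\tau=(99+108\varepsilon)\tau$. By (4)–(6),
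$$x_1-x_2=\min\Big\{\frac{\varepsilon x_1}{1+\varepsilon},\ 51\tau\Big\},\qquad x_1-y_1=\min\Big\{\frac{8\varepsilon x_1}{9+8\varepsilon},\ (20+4\mu)\tau\Big\}.$$
In each minimum the first entry exceeds $88\tau$. Hence only $a_{12}$ is tight at $(0,2)$, and only $a_0$ at $(1,1)$. It also follows that
$$A:=x_1-x_2=51\tau,\qquad C:=x_2-y_1\in[\tau,5\tau],\qquad D:=\frac{\varepsilon x_2}{\rho}=\frac{99+57\varepsilon}{1+\varepsilon}\,\tau\in(57\tau,99\tau).$$
By Lemma 4.2, the differences $B:=x_2-y_2$ and $G:=y_2-z_2$ lie in $(0,D]$.

Lemma 4.1 gives, for every $m$,
$$144(P_{12}-P_{11})u(m,2)=57(x_m-y_m)-8(y_m-z_m). \tag{10}$$
In the same way we obtain the following table.

| $s$ | $a$ | $144(P_{12}-P_a)u(s)$ | Bound |
|---|---|---|---|
| $(0,2)$ | $a_{11}$ | $57W\tau-8A$ | $>4608\tau$ |
| $(1,2)$ | $a_{11}$ | $57A-8B+65C$ | $>0$ |
| $(1,2)$ | $a_{21}$ | $57A-20B-31C$ | $>0$ |
| $(1,2)$ | $a_0$ | $(57-2\gamma)A+4B-(31-2\beta)C$ | in $(0,753\tau)$ |
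| $(2,2)$ | $a_0$ | $8G+9B+48C$ | in $(0,1923\tau)$ |

So only $a_{12}$ is tight at $(1,2)$. Subtracting the equalities (5) at $(0,2)$ and $(1,2)$ gives $WB=31(x_1-y_1)+57W\tau$, whence $B>57\tau$. For $m=2$, expression (10) equals $57B-8G>0$. Together with the last row and symmetry, this settles $(2,2)$. Dividing the bounds in the table by $144$ gives the first three bounds in (9).

Next, $x_3\ge x_2/\rho$ implies
$$27g_{12}(0,3)=(12+18\varepsilon)x_3-7x_2-5x_1\ge6D-5A>87\tau,$$
so only $a_{11}$ is tight at $(0,3)$. Finally, using $g_{12}\ge(P_0-P_{12})u$ and (7),
$$\begin{aligned}216\,g_{12}(1,3)&\ge27x_3+75x_2-30y_3-32y_2-40y_1\\&=27(x_3-y_3)+3(y_2-y_3)+35B+40C>1995\tau.\end{aligned}$$
These estimates give the last two bounds in (9). ∎

The critical discount factor arises on the axis $m=0$.

**Lemma 4.5.** *Let $n\ge4$. At $(0,n)$, only $a_{11}$ is tight if $\lambda>\lambda_c$, only $a_{12}$ is tight if $\lambda<\lambda_c$, and both are tight if $\lambda=\lambda_c$.*

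*Proof.* For $k\ge2$, let $p_k=\rho x_k-x_{k-1}=\tfrac32g_{11}(0,k)\ge0$. Eliminating $x_{n-1}$ and $x_{n-2}$ from $27g_{12}(0,n)=(12+18\varepsilon)x_n-7x_{n-1}-5x_{n-2}$ yields
$$27g_{12}(0,n)=\varepsilon(1-5\varepsilon)x_n+(7+5\rho)p_n+5p_{n-1}.$$
The factor $1-5\varepsilon$ has the sign of $\lambda-\lambda_c$. Recall that $p_3=0$, and that at least one of $p_n$ and $g_{12}(0,n)$ vanishes.

If $\lambda>\lambda_c$, the identity gives $g_{12}(0,n)>0$. If $\lambda=\lambda_c$, it forces $p_n=0$ for all $n\ge4$, and then $g_{12}(0,n)=0$ as well.

If $\lambda<\lambda_c$, it forces $p_4>0$, which is the claim for $n=4$. Suppose the claim holds for $n-1\ge4$. If $a_{11}$ were tight at $(0,n)$, then (8) with $b=a_{12}$ would have a positive left side and a zero right side. So the claim holds for $n$. ∎

The last lemma handles the row $n=2$, where the vertical actions do not commute with $a_0$.

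**Lemma 4.6.** *Let $m\ge3$ and suppose that $a_0$ is tight at $(m,1)$. Then no vertical action is tight at $(m,2)$, and $z_{m-1}>y_m$.*

*Proof.* Put
$$T=\varepsilon x_m,\qquad \delta=x_{m-1}-x_m,\qquad e=x_m-y_m,\qquad h=y_{m-1}-x_m.$$
Lemma 4.2 gives $\delta,e\in(0,T]$. We first show that
$$h>0\qquad\text{and}\qquad 4Wh+11\delta>88T. \tag{11}$$

For $m=3$, Lemma 4.4 gives $\delta=T=D<99\tau$ and $Wy_2=31y_1+57x_1$. Hence
$$Wh=57A-31C-8T\ge2752\tau-8T>19.5\,T,$$
which proves (11).

For $m\ge4$, let $\delta'=x_{m-2}-x_m$. We apply Lemmas 4.4 and 4.5. If $\lambda\ge\lambda_c$, then $\delta=T$ and $\delta'=(\rho^2-1)x_m>2T$. If $\lambda<\lambda_c$, then $7\delta+5\delta'=18T$, so $9\delta+25\delta'=90T-26\delta$. In both cases $9\delta+25\delta'\ge59T$. Now (6) and (7) at $m-1$, with $y_{m-2}>y_{m-1}$, give
$$(34+48\varepsilon)h\ge9\delta+25\delta'-48T\ge11T.$$
Thus $Wh>22T$, and (11) holds again.

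The assumed equality in (6), and inequality (5) at $(m-1,2)$ and $(m,2)$, imply
$$\begin{aligned}We&\ge96T-16h-52\delta+4e,\\ W(z_{m-1}-x_m)&\ge31h+57\delta-96T,\\ W(z_m-x_m)&\ge-31e-96T.\end{aligned}$$
The first line uses $\beta\le8$, $\gamma\le26$ and $h,\delta>0$. Adding the first two lines gives $W(z_{m-1}-y_m)\ge15h+5\delta+4e>0$.

By Lemma 4.1,
$$\Delta:=144(P_0-P_{12})u(m,2)=48h+15e+16(z_{m-1}-x_m)+8(z_m-x_m).$$
Adding the three lines with weights $15,16,8$ and using (11), we find
$$W\Delta\ge48Wh+256h+132\delta-188e-864T\ge12(4Wh+11\delta)-1052T>0.$$
So $a_{12}$ is not tight at $(m,2)$.

Finally, equality in (6) gives $(42+48\varepsilon)y_m\le42x_{m-1}\le42\rho x_m$. Hence $7e\ge\varepsilon y_m/\rho\ge y_m-z_m$. Expression (10) is therefore at least $57e-56e>0$, and $a_{11}$ is not tight either. ∎

### 4.4 Proof of Theorem 3.1

**The extended MDP.** We claim that $a_0$ is the only tight action at every $(m,n)$ with $m,n\ge1$ other than $(1,2)$, $(2,1)$ and $(2,2)$. We use induction on $m+n$. Lemma 4.4 and symmetry describe all states with $m,n\le2$, so let $\max(m,n)\ge3$. By symmetry, it suffices to derive a contradiction from the assumption that a vertical action $a$ is tight at $(m,n)$.

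*Case 1: $n=1$.* Here $a=a_{11}$. Apply (8) with a horizontal action $b$ that is tight at $(m,0)$. The right side is zero. The left side is positive, because $g_{11}(m-1,1)>0$.

*Case 2: $n=2$.* By induction $a_0$ is tight at $(m,1)$, so Lemma 4.6 excludes this case.

*Case 3: $n=3$ and $a=a_{12}$.* For $m=1$, this contradicts (9). For $m\ge2$,
$$27(P_0-P_{12})u(m,3)=3\big(u(m-1,3)-u(m,3)\big)+4(z_{m-1}-z_m)+5(z_{m-1}-y_m).$$
The first two terms are positive. The last is zero for $m=2$, and positive for $m\ge3$ by induction and Lemma 4.6. So $a_{12}$ is not tight.

*Case 4: $a=a_{11}$ and $n\ge3$, or $a=a_{12}$ and $n\ge4$.* Apply (8) with $b=a_0$. The left side is positive, because $g_a(m,n-1)>0$. By induction, the right side is zero unless $a$ can lead to $(1,2)$ or $(2,2)$. This leaves four possibilities, and in three of them (9) contradicts (8):

| $a$ | State | Left side of (8) exceeds | Right side of (8) is below |
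|---|---|---|---|
| $a_{11}$ | $(1,3)$ | $\frac{25}{72}\cdot32\tau$ | $\frac23\cdot6\tau$ |
| $a_{12}$ | $(1,4)$ | $\frac{25}{72}\cdot3\tau+\frac7{72}\cdot9\tau$ | $\frac5{27}\cdot6\tau$ |
| $a_{12}$ | $(2,4)$ | $\frac13\cdot9\tau$ | $\frac5{27}\cdot14\tau$ |

The fourth is $a_{11}$ at $(2,3)$. There we apply (8) with $b=a_{22}$, which is tight at $(2,2)$. The right side is zero, and the left side is positive because $g_{11}(1,3)>0$. This proves the claim.

Together with Lemmas 4.4 and 4.5, the claim shows that the tight actions are exactly those listed in Theorem 3.1.

**The auxiliary MDP.** Let $v$ equal $u$ on rectangles, and let $v(\sigma^-)=0$. Equation (1) holds in the two absorbing states. Consider any other state.

Every tight action is available there. Indeed, $a_0$ is available whenever $m,n\ge1$, and the other tight actions are applied to sides of length at least $N-3\ge3$, which contain a non-corner spin. The tight actions satisfy $\lambda P_av=v$. Every other available action satisfies $\lambda P_av<v$:

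- For the five actions of the extended MDP, this is the definition of tightness.
- By Lemma 4.1, a primed action lowers the level by a stochastically strictly smaller amount than its unprimed counterpart. Lemma 4.2 then gives $\lambda P_{a'}u<\lambda P_au\le u$.
- For $\tilde a$ and $0$, Lemma 4.2 gives $\lambda P_av\le\lambda v<v$.

So $v$ solves (1), and the maximizing actions are the listed ones. Lemma 2.1 completes the proof. ∎

## 5 Discussion

The proof separates the two features of the optimal policy. The threshold $15/17$ comes from a one-dimensional problem and is the root of the factor $1-5\varepsilon$ in Lemma 4.5. The preference for diagonal growth is decided near the boundary of the state space, and commutation carries it to all smaller rectangles.

The argument also shows that the optimal policies do not change when the constants of the diagonal action vary within (2). Like the original theorem, it concerns the auxiliary MDP only. It makes no claim about positive temperature or about a finite relaxation time between flips.

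## References

[1] S. Baldassarri and M.C. de Jongh. Optimal strategies for controlled growth in metastable Kawasaki dynamics. arXiv:2603.18903, 2026.

[2] C. Buyukkoc, P. Varaiya and J. Walrand. The $c\mu$ rule revisited. *Advances in Applied Probability* 17:237–238, 1985.

[3] M.C. de Jongh, R.J. Boucherie and M.N.M. van Lieshout. Controlling the low-temperature Ising model using spatiotemporal Markov decision theory. arXiv:2501.03668, version dated January 7, 2025.

[4] M.C. de Jongh, C. Spitoni and E.N.M. Cirillo. Optimal strategies for the growth of dual-seeded lattice structures. arXiv:2512.13467, 2025.

[5] P. Nain, P. Tsoucas and J. Walrand. Interchange arguments in stochastic scheduling. *Journal of Applied Probability* 26:815–826, 1989.

[6] M.L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, 1994.

## Supplementary Material: proof of Lemma 4.1

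Give the spins independent rate-one Poisson clocks, and flip a spin when its clock rings while it is susceptible. The sequence of flips has the law described in Section 3.1. We use three facts.

1. If every spin in a set of plus spins has two neighbours in that set, the set stays plus.
2. In the final configuration, a line of sites along a side of a plus rectangle is entirely plus or entirely minus, and a gap of width one is filled.
3. A site outside a rectangle with sides in $\{2,\dots,N-2,N\}$ has at most one neighbour in it.

By fact 3, action $\tilde a$ cannot enlarge a side.

For the growth actions, let $R$ be the initial rectangle and $\xi$ the spin flipped by the controller. Call $\xi$ *secured* if it acquires two plus neighbours before flipping back, and *lost* otherwise. Until $\xi$ flips back, every other plus spin has two plus neighbours. A secured $\xi$ therefore stays plus, and by facts 2 and 3 the next state is the smallest admissible rectangle containing all plus spins present when it was secured. Put $c=2$ for an unprimed action and $c=1$ for a primed one.

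**Distance one.** Let $\chi=1$ if $n=1$ and $\chi=0$ otherwise. The susceptible spins are $\xi$, its $c$ neighbours along the side, and $\chi$ spins across the gap. If $\xi$ flips first, which has probability $1/(1+c+\chi)$, the state is unchanged. Otherwise $\xi$ is secured and $n$ drops by one. This gives the first two rows of the table in Lemma 4.1.

**Distance two.** Let $\chi=1$ if $n=2$ and $\chi=0$ otherwise. The susceptible spins are $\xi$ and the $1+\chi$ spins adjacent to both $\xi$ and $R$. If $\xi$ flips first, the state is unchanged.

Suppose that one of the others, $\eta$, flips first, and let $R'$ be $R$ enlarged by the row of $\eta$. By fact 3, until $\xi$ is lost or secured, a minus spin outside $R'$ is susceptible exactly when it is adjacent both to $\xi$ and to a plus spin of $R'$. Hence $M=1+c+\chi$ clocks matter at any time:

- The clock of $\xi$ loses it.
- If $\chi=1$, the clock of the spin opposite $\eta$ secures $\xi$.
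- In each of $c$ lateral directions, the neighbour of $\eta$ must flip first, after which the neighbour of $\xi$ secures it.

So $\xi$ is lost with probability $q=1/M+c/M^2+c(c-1)/M^3$. If it is secured, $n$ drops by two. If it is lost, the next state is $R'$, unless the two flips following $\eta$ are those of $\xi$ and of $\eta$ again. Thus $n$ drops by zero and by two with respective probabilities
$$\frac1{2+\chi}+\frac{1+\chi}{2+\chi}\cdot\frac1{M(1+c)}\qquad\text{and}\qquad\frac{1+\chi}{2+\chi}\,(1-q).$$
This gives the last two rows.

**The diagonal action.** Let $R=[1,i]\times[1,j]$ and $\xi=(i+1,j+1)$. The first flip is that of $\xi$, of $\eta=(i,j+1)$ or of $\eta'=(i+1,j)$, each with probability $1/3$. In the first case the state is unchanged. The other two cases are reflections of each other, so suppose that $\eta$ flips first. Let $\chi=1$ if $n=1$ and $\chi=0$ otherwise.

If $\xi$ is secured, both levels drop. If the next two flips are those of $\xi$ and $\eta$, the state is unchanged. This has probability $q_0=1/((3+\chi)(2+\chi))$. In every other case only $n$ drops.

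Apply fact 3 to the rectangle with levels $(m,n-1)$. It shows that $\xi$ can be secured in three ways:

- by $\eta'$, which is already susceptible;
- by $(i+1,j+2)$, if $n=1$ and the susceptible spin $(i,j+2)$ has flipped;
- by $\zeta=(i+2,j+1)$, if $m=1$ and the spin $(1,j+1)$ has flipped.

If $\zeta$ is not allowed to flip, then $\xi$ is lost with probability $q=\frac12$ for $\chi=0$, and $q=\frac13+\frac13\cdot\frac13=\frac49$ for $\chi=1$.

When $m=1$, allowing $\zeta$ to flip lowers $q$ by at most $1/48$. To see this, run both versions with the same clocks. For the outcomes to differ, the new plus spins must first advance $N-3\ge3$ columns to the left before the clock of $\xi$ or $\eta'$ rings. Each advance has rate at most two, so this has probability at most $1/8$. Once $\zeta$ is susceptible, the next rings of $\zeta,\xi,\eta'$ must occur in that order, which has probability $1/6$.

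The probability that only $n$ drops is $(q-q_0)/3$. It equals $1/9$ for $m,n\ge2$, and the other cases give
$$\alpha=\tfrac{26}3,\qquad \tfrac{15}2\le\beta\le8,\qquad \tfrac{49}6\le\mu\le\tfrac{26}3.$$
These constants depend only on $N$. The state is unchanged with probability $(1+q_0+q_0')/3$, where $q_0'$ is the reflected value of $q_0$. This equals $4/9$, $5/12$ or $7/18$ when none, one or both of the levels equal $1$. Hence $\gamma=42-\alpha-\beta\in[25,26]$, and (2) holds. ∎

The value $\alpha=9$ in [3] arises because the enumeration there omits the case in which $\eta$, $(i-1,j+1)$, $(i,j+2)$ and $(i+1,j+2)$ flip in this order. The route through $\zeta$ is also absent there.
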